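\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\Q}{\mathbb Q}
\newcommand{\cP}{\mathcal P}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rank}{rank}

\title{Projecting onto Linearly Coupled\\ Capped Rotated Second-Order Cones}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the projection onto a product of $m$ capped rotated second-order cones, of total dimension $n$, cut by a fixed number $k$ of linear constraints. For $k=0$, Goldberg and Zagdoun gave a closed form with one cubic equation per cone. We compute the coupled projection to accuracy $\epsilon$ in $O(n+m(\log\log(1/\epsilon))^k)$ operations whenever each cone enters the constraints through one linear functional. This covers every single linear constraint and every system of $k$ constraints on the indicator variables. For $k$ arbitrary constraints, $O(n)+m^{O(1)}\log\log(1/\epsilon)$ operations suffice. The bounds need neither strict complementarity nor a warm start, and the sizes of the data and of a Lagrange multiplier enter only under the double logarithm. The closed form itself cannot be extended. One cardinality constraint raises the algebraic degree from $3$ to $(m+1)2^m-1$, rules out radicals for every $m\ge2$, and makes $\Omega(\log\log(1/\epsilon))$ operations necessary in the worst case.
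\end{abstract}

\section{Introduction}

A projection-based method is only as fast as the projection that it calls. In perspective relaxations of problems with indicator variables~\cite{AAG,GL}, the set to be projected onto typically has the form
\begin{equation}\label{eq:set}
\|x_i\|^2\le 2y_iz_i,\quad y_i\ge0,\quad 0\le z_i\le u_i\quad(i\in[m]),\qquad Aw\le b,
\end{equation}
where $[m]=\{1,\dots,m\}$ and $w=(x_i,y_i,z_i)_{i\in[m]}$. The matrix $A$ has a few rows, such as a cardinality or a budget constraint. Without these rows the set is a product of capped rotated second-order cones (RSOCs), and Goldberg and Zagdoun~\cite{GZ} found its projection in closed form. They name linearly constrained formulations as the next target, to be approached by operator splitting. Here we project onto the whole set~\eqref{eq:set} directly.

Several related projections reduce to scalar equations. Examples are the epigraph of a perspective function~\cite{BV}, the sparsity cone~\cite{HNTW}, and an affine slice of one second-order cone, for which a quartic suffices~\cite{OMAC}. Coupled cones are left open in~\cite{OMAC}. The exact proximal operator of~\cite{LSL} handles a cardinality constraint, but it eliminates $y$ and $z$ first and is therefore a different map.

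For the coupled problem, the best bounds known to us come from general methods. Bisection or cutting planes~\cite{LSW} on the $k$ multipliers, with the formula of~\cite{GZ} as an oracle, take $O(n+m\log(1/\epsilon))$ operations for fixed $k$. The classical bound for separable convex resource allocation has the same form~\cite{Ho}, whereas separable quadratic programs with $k$ constraints are solved exactly in linear time~\cite{MT}. A dependence of $\log\log(1/\epsilon)$ is known for classes of scalar equations~\cite{Ye}, and for semialgebraic problems at a cost exponential in the number of variables~\cite{Re}. Interior-point methods attain it after an instance-dependent threshold~\cite{MST}.

Our main result replaces $\log(1/\epsilon)$ by a power of $\log\log(1/\epsilon)$ from the first iteration, at linear or polynomial cost in $m$. The linear bound builds on multidimensional search, as in~\cite{MT}, and on geometric bisection followed by Newton's method, as in~\cite{Ye}. Its main new ingredient is that Newton's method then slows down at only $k$ scales. The polynomial bound extrapolates a central path in a fractional power of its parameter, an idea from~\cite{MSW,BM,MST}. In the spirit of~\cite{VY}, we show that extrapolation can fail near only polynomially many scales. The use of Galois theory to exclude closed forms follows~\cite{Ba}. Section~\ref{sec:main} states and proves the results, and Section~\ref{sec:app} applies them.

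\subsection{Definitions}

We write $P_S$ for the Euclidean projection onto $S$. Matrix norms are Frobenius norms, and logarithms in operation counts are to base $2$. The RSOC is the self-dual cone $C_r=\{(x,y,z)\mid\|x\|^2\le2yz,\ y,z\ge0\}$. For $u_i>0$ let
\[
\cP_i=\{(x,y,z)\in C_r\mid z\le u_i\}\subset\R^{n_i},\qquad
\mathcal Q=\{w\in\cP_1\times\dots\times\cP_m\mid Aw\le b\},
\]
where $n=\sum_in_i$ and $A=(A_1,\dots,A_m)\in\R^{k\times n}$. We seek $w^*=P_{\mathcal Q}(\hat w)$. Theorem~1 of~\cite{GZ} evaluates $P_{\cP_i}$ with $O(n_i)$ arithmetic operations, square roots and one root of a cubic, and shows that it only rescales the $x$-part of its argument.

\paragraph{The dual function.}
The function $h_i(v)=\max_{w\in\cP_i}\{v^\top w-\frac12\|w\|^2\}$ is convex, with the $1$-Lipschitz gradient $P_{\cP_i}$, and $0\le h_i(v)\le\frac12\|v\|^2$. For $\lambda\in\R^k$ put
\[
w_i(\lambda)=P_{\cP_i}(\hat w_i-A_i^\top\lambda),\qquad f_i(\lambda)=h_i(\hat w_i-A_i^\top\lambda),\qquad D(\lambda)=b^\top\lambda+\sum_{i=1}^mf_i(\lambda).
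\]
A \emph{multiplier} is a minimizer $\lambda^*$ of $D$ over $\R^k_+$. Write $D^*=D(\lambda^*)$. The vector $\sigma=\nabla D(\lambda^*)=b-Aw(\lambda^*)$ satisfies $\sigma\ge0$ and $\sigma^\top\lambda^*=0$, so $w(\lambda^*)=w^*$. The standard lower bound for convex functions with a $1$-Lipschitz gradient, applied to each $h_i$, gives
\begin{equation}\label{eq:growth}
D(\lambda)\ge D^*+\sigma^\top\lambda+\tfrac12\|w(\lambda)-w^*\|^2\qquad(\lambda\in\R^k).
\end{equation}

\paragraph{Operations.}
As in the $O(n)$ count of~\cite{GZ}, real arithmetic is exact. An \emph{operation} is an arithmetic operation, a comparison, or the extraction of a real root of a polynomial of degree at most a constant $d_0$. Programs contain only rational constants. In our algorithms, $d_0$ and all constants hidden by $O(\cdot)$ depend only on $k$.

\paragraph{Algebraic functions.}
An analytic function $g$ on an interval or a complex domain is \emph{algebraic of degree $d$} if $P(s,g(s))\equiv0$ for a nonzero polynomial $P(s,Y)$ of degree at most $d$, which we take to be irreducible. The \emph{singular points} of $g$ are the complex zeros of the leading coefficient and the discriminant of $P$ in $Y$. The function continues analytically along every path that avoids them. We use two consequences of cylindrical algebraic decomposition~\cite[Chapters 5 and 11]{BPR}.
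\begin{itemize}
\item[(R1)] For a fixed semialgebraic relation defined over $\Q$, a point of any nonempty fiber can be computed in $O(1)$ operations.
\item[(R2)] Let $Z\subseteq\R\times\R^p$ be defined by a first-order formula with $O(1)$ variables and $N\ge2$ real polynomials of degree $O(1)$. One can select a point $g(\mu)$ in each nonempty fiber so that $g$ is defined by such a formula with $N^{O(1)}$ polynomials. The domain of $g$ splits into $N^{O(1)}$ points and open intervals, and on each interval the coordinates of $g$ are analytic and algebraic of degree $O(1)$.
\end{itemize}

\section{Projecting onto Coupled Capped RSOCs}\label{sec:main}

\subsection{The Complexity of the Projection}

We write the accuracy as $\epsilon=2^{-L}$, so that $\log L=\log\log(1/\epsilon)$.

\begin{theorem}\label{thm:main}
Fix $k\ge0$. Let $L\ge2$ be an integer such that $\|\hat w\|$, $\|A\|$, $\|b\|$ and the norm of some multiplier are at most $2^L$. Given the data and $L$, a deterministic algorithm finds $w\in\cP_1\times\dots\times\cP_m$ with $\|w-w^*\|\le2^{-L}$. Its number of operations is
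\[
\begin{cases}
O(n+m\log^kL), & \text{if }\rank A_i\le1\text{ for all }i\in[m],\\[1ex]
O(n)+(2m)^{O(1)}\log L, & \text{for arbitrary }A.
\end{cases}
\]
\end{theorem}

The rank condition holds whenever $k\le1$, and for every $k$ if the constraints involve only $z$. At $k=0$ the bound is the $O(n)$ of~\cite{GZ}. The second theorem shows that a dependence on $L$ becomes unavoidable with the first constraint.

\begin{theorem}\label{thm:lower}
Consider instances with integer data, $n_i=3$, and the single constraint $\sum_iz_i\le b$.
\begin{itemize}
\item[(a)] For every $m\ge1$ there is an instance in which the coordinates of $w^*$ generate a field of degree $N_m=(m+1)2^m-1$ over $\Q$.
\item[(b)] For every $m\ge2$ there is an instance in which $w^*$ is not expressible by radicals.
\item[(c)] For every $d_0$ there is an instance on which any algorithm that is given $L$ and returns a point within $2^{-L}$ of $w^*$ needs $\Omega(\log L)$ operations.
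\end{itemize}
\end{theorem}

The cubic of~\cite{GZ} thus begins the sequence of degrees $3,11,31,79,\dots$. The dependence on $L$ in Theorem~\ref{thm:main} is optimal in the first bound for $k=1$, and in the second bound for every $k\ge1$.

\subsection{Key Lemmas and Technical Results}

From now on $k\ge1$. The $x$-parts of $\hat w_i$ and of the rows of $A_i$ span a space of dimension at most $k+1$, which contains the $x$-part of every $w_i(\lambda)$. After an orthonormalization costing $O(n)$ operations, we may therefore assume $n_i\le k+3$. Adding a zero block if necessary, we also assume $m\ge2$ in Theorem~\ref{thm:main}. Numbers $2^{\pm O(L)}$ are obtained by repeated squaring in $O(\log L)$ operations.

Both algorithms make progress, on a logarithmic scale, in proportion to their distance from a finite set of bad scales. The first lemma counts the steps of such a process.

\begin{lemma}\label{lem:count}
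Let $\Sigma\subset\R$ be finite and nonempty, and let $0<c\le1$. Suppose that $\tau_0,\dots,\tau_J$ lie in an interval of length $W\ge2$ and that $\tau_{j+1}-\tau_j\ge\max\{1,c\dist(\tau_j,\Sigma)\}$. Then $J=O(|\Sigma|c^{-1}\log(W/c))$.
\end{lemma}
\begin{proof}
Assign each $\tau_j$ with $j<J$ to a nearest point of $\Sigma$. Its distance from that point is at most $W/c$. Each point receives at most two terms at distance less than $1$. The terms that it receives at distance in $[2^p,2^{p+1})$ are at least $c2^p$ apart, so there are at most $4/c+1$ of them.
\end{proof}

The second lemma collects classical estimates for multivalent functions.

\begin{lemma}\label{lem:alg}
Let $g$ be algebraic of degree $d$. There is a constant $C_d$ with the following properties.
\begin{itemize}
\item[(a)] If $g$ is holomorphic and has no zero in $|s-s_0|<r$, then $|g'(s_0)|\le C_d|g(s_0)|/r$.
\item[(b)] Let $g=\sum_{j\in\mathbb Z}c_js^j$ be holomorphic in $2^{-\Delta}<|s|<2^\Delta$, where $\Delta\ge6$. Suppose that $|g(s)|\le\max\{1,s^p\}$ for the positive real $s$ in this annulus, where $p\ge0$ is an integer. Then $|c_{-j}|,|c_{p+j}|\le C_d2^{-(\Delta-2)j}$ for all $j\ge1$.
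\end{itemize}
\end{lemma}
\begin{proof}
We may assume that $g$ is not constant, so it takes each value at most $d$ times.

(a) By Landau's theorem, the image of a branch of $\ln g$ contains a disc of radius $\kappa r|g'(s_0)/g(s_0)|$, where $\kappa>0$ is an absolute constant. A disc of radius greater than $\pi d$ contains $d+1$ points with the same exponential. Hence this radius is at most $\pi d$.

(b) Let $a=2^{\Delta-2}$ or $a=2^{1-\Delta}$. Some $\varrho\in(a,2a)$ is at distance at least $a/(2d+2)$ from $a$, from $2a$, and from the moduli of the zeros of $g$. Integrating (a) along the circle $|s|=\varrho$ gives $\max_{|s|=\varrho}|g(s)|\le C_d|g(\varrho)|$, after enlarging $C_d$. Cauchy's estimates on these two circles prove the claim.
\end{proof}

\paragraph{Coupling of rank one.}
Call a convex $C^1$ function $\phi$ on $\R$ \emph{regular} if it comes with a nonempty set $\Sigma_\phi$ of $O(1)$ points, outside which it is $C^3$ and
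\begin{equation}\label{eq:regular}
|\phi'''(t)|\le C_0\,\phi''(t)/\dist(t,\Sigma_\phi),
\end{equation}
and if $\phi'$ and $\phi''$ can be evaluated in $O(1)$ operations. Here $C_0$ is an integer that depends only on $k$. Inequalities of this kind are familiar from preparation theorems~\cite{Pa}.

\begin{lemma}\label{lem:regular}
For all $v,c\in\R^{n_i}$, the function $\phi(t)=h_i(v-tc)$ is regular, and $\Sigma_\phi$ can be computed in $O(1)$ operations.
\end{lemma}
\begin{proof}
By (R2), $O(1)$ points split $\R$ into intervals on which $\phi''$ is analytic and algebraic of degree $O(1)$. On each of them, either $\phi''\equiv0$ or its polynomial satisfies $P(t,0)\not\equiv0$. Let $\Sigma_\phi$ contain $0$, the splitting points, and the real parts of the singular points and of the zeros of these polynomials $P(t,0)$. For $t\notin\Sigma_\phi$, either $\phi''$ vanishes near $t$, or it continues without zeros to the disc of radius $\dist(t,\Sigma_\phi)$ about $t$. Lemma~\ref{lem:alg}(a) then gives~\eqref{eq:regular}. The requirements on $\Sigma_\phi$ form a first-order condition on $(v,c,u_i,\Sigma_\phi)$. Hence (R1) computes such a set, and it also evaluates the derivatives.
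\end{proof}

The next lemma is the core of the linear bound.

\begin{lemma}\label{lem:ridge}
Let $F(\lambda)=G(\lambda)+\sum_{i=1}^m\phi_i(a_i^\top\lambda)$, where $G$ is quadratic, $\|a_i\|=1$, $\phi_i$ is regular and $\phi_i'$ is $\omega_i$-Lipschitz. Let $E\subseteq\R^k$ be an affine space of dimension $j$, with a given point $\lambda^0$. Suppose that
\[
\nabla^2G\succeq2^{-L}I,\qquad\|\nabla^2G\|+\sum_i\omega_i\le2^L,\qquad\|\nabla F(\lambda^0)\|\le2^L .
\]
Then a point of $E$ within $2^{-L}$ of the minimizer $\bar\lambda$ of $F$ on $E$ can be found in $O(1+m\log^jL)$ operations.
\end{lemma}
\begin{proof}
Discard the terms that are constant on $E$. The cases $j=0$ and $m=0$ are immediate. Otherwise assume that $L$ exceeds a large constant. Since $\|\bar\lambda-\lambda^0\|\le4^L$, we have a simplex $S\subset E$ of diameter $O(4^L)$ containing both points. All recursive calls below use the parameter $CL$, for a large constant $C$.

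\emph{Step 1: testing a hyperplane.}
Let $E'$ be a hyperplane of $E$ that meets $S$. A recursive call on $E'$, started in $S$, returns $\lambda'\in E'$ with $\|\lambda'-\bar\lambda\|\le2^{O(L)}$, where the bound does not depend on $C$. Let $g$ be the gradient of $F|_E$ at $\lambda'$. If $\|g\|\le4^{-L}$, then $\|\lambda'-\bar\lambda\|\le2^{-L}$, and we stop and return $\lambda'$. Otherwise $\|\lambda'-\bar\lambda\|\ge2^{-3L}$, and strong convexity gives
\[
g^\top(\lambda'-\bar\lambda)\ge2^{-7L}.
\]
The component of $g$ along $E'$ has norm at most $2^{L-CL}$. For large $C$, the normal component therefore contributes at least $2^{-8L}$ to this inner product. Its sign tells on which side of $E'$ the point $\bar\lambda$ lies. Since $\|g\|\le2^{O(L)}$, we also learn that $\dist(\bar\lambda,E')\ge2^{-O(L)}$. Assume below that no test stops the algorithm.

\emph{Step 2: localization.}
Consider the $O(m)$ hyperplanes $a_i^\top\lambda=t$ of $E$, where $t\in\Sigma_{\phi_i}$. Given $N$ hyperplanes in fixed dimension, a simplex can be cut in $O(N)$ operations into $O(1)$ simplices whose interiors each meet at most $N/2$ of them~\cite{Ch}. Testing the facets identifies the piece that contains $\bar\lambda$, and this piece becomes the new $S$. After $O(\log L)$ rounds, at most $m/L$ hyperplanes meet the interior of $S$. Let $\mathcal I$ be the set of terms none of whose hyperplanes does so.

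By Step 1, the barycentric coordinates $\theta_0,\dots,\theta_j$ of $S$ satisfy $2^{-O(L)}\le\theta_l(\bar\lambda)\le1$. Let $\gamma=1/(8C_0k^3)$. Bisecting at geometric means, we find with $O(\log L)$ further tests numbers $\underline\theta_l>0$ such that
\[
\bar\lambda\in S'=\{\lambda\in E\mid\underline\theta_l\le\theta_l(\lambda)\le(1+\gamma)\underline\theta_l,\ \ l=0,\dots,j\}.
\]
A nonzero affine function that is nonnegative on $S$ is a nonnegative combination of the $\theta_l$. It is therefore positive on $S'$ and varies there by a factor of at most $1+\gamma$. For $i\in\mathcal I$, the distance $D_i$ from the interval $a_i^\top S'$ to $\Sigma_{\phi_i}$ is thus positive, and
\begin{equation}\label{eq:cell}
|a_i^\top v|\le\gamma D_i\qquad(v\in S'-S').
\end{equation}
Let $\eta_i$ be the value of $\phi_i''$ at some point of this interval. By~\eqref{eq:regular}, \eqref{eq:cell} and Gr\"onwall's inequality, throughout the interval
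\begin{equation}\label{eq:stable}
\eta_i/2\le\phi_i''\le2\eta_i,\qquad|\phi_i'''|\le2C_0\eta_i/D_i .
\end{equation}

\emph{Step 3: Newton's method on the localized terms.}
Put $H=\nabla^2G+\sum_{i\in\mathcal I}\eta_ia_ia_i^\top$ and $\|v\|_H^2=v^\top Hv$. Given $\lambda\in S'$, replace the terms in $\mathcal I$ by their second-order Taylor polynomials at $\lambda$, and absorb these into $G$. The resulting function $F_\lambda$ has at most $m/L$ other terms. Minimize it on $E$ by a recursive call started at $\lambda$, and project the result onto $S'$ in the norm $\|\cdot\|_H$. This is the next iterate $\lambda^+$.

Write $v=\lambda-\bar\lambda$ and $r=\|v\|_H$, and define the seminorm
\[
N(v)=\Big(\sum_{i\in\mathcal I}\eta_i(a_i^\top v)^4/D_i^2\Big)^{1/4}.
\]
By~\eqref{eq:stable}, $F_\lambda$ is $\frac12$-strongly convex in $\|\cdot\|_H$, and
\[
\nabla F_\lambda(\bar\lambda)-\nabla F(\bar\lambda)=\sum_{i\in\mathcal I}e_ia_i,\qquad|e_i|\le C_0\eta_i(a_i^\top v)^2/D_i .
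\]
If $\bar\lambda+\delta$ is the exact minimizer of $F_\lambda$ on $E$, the Cauchy--Schwarz inequality yields
\begin{equation}\label{eq:newton}
\tfrac12\|\delta\|_H^2\le\Big|\sum_{i\in\mathcal I}e_ia_i^\top\delta\Big|\le C_0N(v)^2\|\delta\|_H .
\end{equation}

To bound $N(v)$, take the John ellipsoid of $S'-S'$ in its linear span, and diagonalize $H$ with respect to it. This gives at most $k$ vectors $v_l\in S'-S'$, mutually $H$-orthogonal and independent of $\lambda$, such that $v=\sum_l\alpha_lv_l$ with $|\alpha_l|\le\sqrt k$. Let $\rho_l=\|v_l\|_H$. Then $|\alpha_l|\le r/\rho_l$, and $N(v_l)^2\le\gamma\rho_l$ by~\eqref{eq:cell}. With $\Sigma=\{-\log_2\rho_l\}_l$ and $\tau=-\log_2r$, we get for $r>0$
\[
N(v)^2\le k\gamma\sum_l\alpha_l^2\rho_l\le k\gamma\sum_l\min\{k\rho_l,\ r^2/\rho_l\}\le k^3\gamma\,r\,2^{-\dist(\tau,\Sigma)} .
\]
Thus $\|\delta\|_H\le\frac14r2^{-\dist(\tau,\Sigma)}$ by~\eqref{eq:newton}. The recursive call errs by at most $2^{-2L-1}$ in $\|\cdot\|_H$, and the projection does not increase the distance to $\bar\lambda$. Hence
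\[
\|\lambda^+-\bar\lambda\|_H\le\max\big\{\tfrac12r\,2^{-\dist(\tau,\Sigma)},\ 2^{-2L}\big\}.
\]
Initially $r\le2^{O(L)}$. By Lemma~\ref{lem:count}, after $O(\log L)$ iterations we have $r\le2^{-2L}$, and so $\|\lambda-\bar\lambda\|\le2^{-L}$.

\emph{Step 4: cost.}
For $j,m\ge1$, the cost $T_j(m,L)$ with at most $m$ terms satisfies
\[
T_j(m,L)\le C'\log L\,\big[m+T_{j-1}(m,CL)+T_j(\lfloor m/L\rfloor,CL)\big]
\]
for a constant $C'$, while $T_0$ and $T_j(0,\cdot)$ are $O(1)$. Since $L$ is large, $C'(\log L)\log^j(CL)/L\le\frac12\log^jL$. Induction on $j$, and then on $m$, gives $T_j(m,L)=O(m\log^jL)$.
\end{proof}

\paragraph{Arbitrary coupling.}
When $\rank A_i\ge2$, the cases of the closed form are separated by curved surfaces in $\R^k$, and Step 2 no longer applies. We follow a central path instead. Let $e$ be the unit vector of the $z$-coordinate. Lagrangian duality gives
\[
h_i(v)=\min\{\tfrac12\|v+p-\nu e\|^2+u_i\nu\mid p\in C_r,\ \nu\ge0\}.
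\]
Let $\Lambda=[0,2^L]^k$, and fix a multiplier $\lambda^*\in\Lambda$. For $X=(\lambda,(p_i,\nu_i,t_i)_{i\in[m]})$ put
\[
r_i=\hat w_i-A_i^\top\lambda+p_i-\nu_ie,\qquad\delta_i=t_i-u_i\nu_i-\tfrac12\|r_i\|^2,\qquad c(X)=b^\top\lambda+\sum_it_i .
\]
Let $\Omega$ be given by $\lambda\in\Lambda$, $p_i\in C_r$ and $\nu_i,\delta_i\ge0$. The sublevel sets of $c$ on $\Omega$ are compact, and the minimum of $c$ for fixed $\lambda$ is $D(\lambda)$. The sum $\beta$ of the functions
\[
\beta_0=-\sum_{l=1}^k\ln\big(\lambda_l(2^L-\lambda_l)\big),\qquad
\beta_i=-\ln\big(\delta_i\nu_i(2p_{i,y}p_{i,z}-\|p_{i,x}\|^2)\big)
\]
is a self-concordant barrier for $\Omega$, with parameter $\vartheta=4m+2k$. Let $X(\mu)$ minimize $c/\mu+\beta$. Its first component $\lambda(\mu)$ minimizes $\varphi=\sum_{i=0}^m\varphi_i$, where
\[
\varphi_0(\mu,\lambda)=b^\top\lambda/\mu+\beta_0,\qquad\varphi_i(\mu,\lambda)=\min_{p_i,\nu_i,t_i}\{t_i/\mu+\beta_i\}.
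\]
The inner minimizer is determined by $O(1)$ rational equations. The derivatives of $\varphi_i$ are thus semialgebraic, and by (R1) a Newton step for $\varphi$ costs $O(m)$ operations.

Let $\|\cdot\|_X$ be the norm defined by $\nabla^2\beta(X)$. Let $\|\cdot\|_\mu$ be the norm defined by $H(\mu)=\nabla_\lambda^2\varphi(\mu,\lambda(\mu))$. As $H(\mu)$ is a Schur complement, the unit ball of $\|\cdot\|_\mu$ is the projection onto the $\lambda$-space of that of $\|\cdot\|_{X(\mu)}$. We use the following standard facts~\cite[Chapter 5]{Ne}, in which $X=X(\mu)$.
\begin{itemize}
\item[(S1)] The unit $\|\cdot\|_X$-ball about $X$ lies in $\Omega$. The dual norms of $\nabla\beta(X)$ and of each $\nabla\beta_i(X)$ are at most $\sqrt\vartheta$.
\item[(S2)] We have $c(X)\le D^*+\vartheta\mu$. Every $Y\in\Omega$ with $c(Y)\le c(X)$ satisfies $\|Y-X\|_X\le3\vartheta$.
\item[(S3)] The function $\varphi(\mu,\cdot)$ is self-concordant. If its Newton decrement at $\lambda$ or the distance $\|\lambda-\lambda(\mu)\|_\mu$ is at most $1/10$, then each is at most twice the other. A Newton step turns a decrement $\varepsilon\le1/4$ into one of at most $2\varepsilon^2$.
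\item[(S4)] From a point with a sufficiently small constant decrement, short-step path following halves $\mu$ in $O(\sqrt\vartheta)$ Newton steps.
\end{itemize}

The central path depends on all the blocks at once. We compare it with a moving basis that is piecewise algebraic of bounded degree; this basis is used only in the analysis. Put $g_i=\nabla f_i(\lambda^*)$ for $i\in[m]$, and $g_0=b-\sigma$, so that $\sum_{i=0}^mg_i=0$. The convex functions
\[
B_0(\lambda)=\sigma^\top\lambda,\qquad B_i(\lambda)=f_i(\lambda)-f_i(\lambda^*)-g_i^\top(\lambda-\lambda^*)
\]
are nonnegative on $\Lambda$, vanish at $\lambda^*$, and add up to $D-D^*$. The set
\[
K(\mu)=\{v\mid\lambda^*+v\in\Lambda,\ \ B_i(\lambda^*+v)\le\mu/2\text{ for }i=0,\dots,m\}
\]
is a convex body containing $0$. Let $T(\mu)$ be a $k\times k$ matrix with columns in $K(\mu)$ and largest $|\det|$. Finally, set
\[
\xi(\mu)=T(\mu)^{-1}(\lambda(\mu)-\lambda^*),\qquad
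\Gamma_i(\mu,\xi)=T(\mu)^\top\big[\nabla_\lambda\varphi_i(\mu,\lambda^*+T(\mu)\xi)-g_i/\mu\big].
\]
By construction, $\sum_{i=0}^m\Gamma_i(\mu,\xi(\mu))=0$.

\begin{lemma}\label{lem:frame}
There is $M=O(m^2)$ such that the following hold for all $\mu,\mu'>0$.
\begin{itemize}
\item[(a)] The entries of $T(\mu)^{-1}T(\mu')$ have modulus at most $\max\{1,\mu'/\mu\}$.
\item[(b)] If $\|\lambda-\lambda(\mu)\|_\mu\le1$, then $\lambda\in\Lambda$ and $D(\lambda)\le D^*+2\vartheta\mu$.
\item[(c)] $M^{-1}I\preceq T(\mu)^\top H(\mu)T(\mu)\preceq MI$.
\item[(d)] At $\xi=\xi(\mu)$, the norms of $\xi$, $\Gamma_i(\mu,\xi)$ and $\partial_\xi\Gamma_i(\mu,\xi)$ are at most $M$.
\end{itemize}
\end{lemma}
\begin{proof}
Write $X=X(\mu)$ and $T=T(\mu)$.

(a) Cramer's rule gives $T^{-1}K(\mu)\subseteq[-1,1]^k$, and convexity gives $K(\mu')\subseteq\max\{1,\mu'/\mu\}K(\mu)$.

(b) We have $\nabla c=-\mu\nabla\beta(X)$. By (S1) and (S2), $c\le D^*+2\vartheta\mu$ on the unit ball about $X$, which lies in $\Omega$.

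(c) Every $\lambda$ as in (b) lies in $\lambda^*+K(4\vartheta\mu)\subseteq\lambda^*+4\vartheta K(\mu)$. Hence $\|\xi(\mu)\|_\infty\le4\vartheta$, and $\|T^{-1}v\|_\infty\le8\vartheta$ whenever $\|v\|_\mu\le1$. This proves the lower bound. For the upper bound, stationarity in $t_i$ gives $\delta_i=\mu$ at $X$, so $c(X)\ge D^*+m\mu$. On $\lambda^*+K(\mu)$ we have $D\le D^*+m\mu$. By (S2), this set lies within $\|\cdot\|_\mu$-distance $3\vartheta$ of $\lambda(\mu)$. Each column of $T$ therefore has $\|\cdot\|_\mu$-norm at most $6\vartheta$.

(d) We have just bounded $\xi(\mu)$. The matrices $\partial_\xi\Gamma_i$ are positive semidefinite and add up to $T^\top H(\mu)T$, so (c) bounds them. The affine functions
\[
\chi_0=\sigma^\top\lambda,\qquad\chi_i=t_i-f_i(\lambda^*)-g_i^\top(\lambda-\lambda^*)
\]
are nonnegative on $\Omega$ and add up to $c-D^*$. By (S1) and (S2), the dual norm of $\nabla\chi_i$ is at most $\chi_i(X)\le\vartheta\mu$. The gradient of $\chi_i/\mu+\beta_i$ at $X$ thus has dual norm at most $2\vartheta$. Its $\lambda$-component is $\nabla_\lambda\varphi_i-g_i/\mu$, and its other components vanish. Pairing it with the columns of $T$ gives $\|\Gamma_i\|_\infty\le12\vartheta^2$.
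\end{proof}

Parts (a) and (c) imply that
\begin{equation}\label{eq:norms}
\|v\|_{\mu'}\le kM\max\{1,\mu/\mu'\}\|v\|_\mu .
\end{equation}
The last lemma says that, away from polynomially many scales, the path is very close to a polynomial in a fixed root of $\mu$.

\begin{lemma}\label{lem:extra}
There are an integer $q\ge1$ depending only on $k$, a number $M_1=m^{O(1)}$, and a nonempty set $\Sigma\subset\R$ of at most $M_1$ points, with the following property. Write $\mu_\tau=2^{-q\tau}$. If $\Delta=\dist(\tau,\Sigma)\ge12$, then some polynomial map $\pi:\R\to\R^k$ of degree at most $q$ satisfies
\[
\|\lambda(\mu_\tau s^q)-\pi(s)\|_{\mu_\tau}\le M_12^{-\Delta/2}\qquad(2^{-\Delta/2}\le s\le1).
\]
\end{lemma}
\begin{proof}
Each inequality defining $K(\mu)$ concerns one block, so it has a quantifier-free description by $O(1)$ polynomials of degree $O(1)$. We may therefore select $T$ by (R2), with $N=O(m)$.

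For each $i$, let $U_i(\mu)$ be the set of all $\xi$ at which the three bounds of Lemma~\ref{lem:frame}(d) hold for this $i$. It contains $\xi(\mu)$. It is compact, also for $i=0$, because $\nabla\beta_0$ blows up at the boundary of $\Lambda$. Wherever $T$ is analytic, use (R2) to select a maximizer $\zeta_i(\mu)$ of $\|\partial_\mu\Gamma_i(\mu,\cdot)\|$ over $U_i(\mu)$. Put $\Psi_i(\mu)=\Gamma_i(\mu,\zeta_i(\mu))$.

By (R2), $m^{O(1)}$ points split $(0,\infty)$ into intervals on which all coordinates of $T$, $\zeta_i$ and $\Psi_i$ are analytic and algebraic of degree $d=O(1)$. Let $q=d!$. Let $\Sigma$ consist of $0$ and of those $\tau$ for which $\mu_\tau$ is a splitting point or the modulus of a singular point of one of these pieces.

Suppose that $\Delta=\dist(\tau,\Sigma)\ge6$, and let $g$ be one of these coordinates. Continuation around the origin permutes at most $d$ branches, so the order of this permutation divides $q$. Hence $s\mapsto g(\mu_\tau s^q)$ is holomorphic in $2^{-\Delta}<|s|<2^\Delta$ and algebraic of degree $O(1)$. The functions $\zeta_i$ and $\Psi_i$ are bounded by $M$ on the positive axis. Lemma~\ref{lem:alg}(b) with $p=0$, followed by differentiation at $s=1$, gives
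\[
\|\mu\zeta_i'(\mu)\|+\|\mu\Psi_i'(\mu)\|=O(M2^{-\Delta})\qquad\text{at }\mu=\mu_\tau .
\]
By the choice of $\zeta_i$ and the chain rule,
\[
\|\mu\,\partial_\mu\Gamma_i(\mu,\xi(\mu))\|\le\|\mu\,\partial_\mu\Gamma_i(\mu,\zeta_i(\mu))\|\le\|\mu\Psi_i'\|+M\|\mu\zeta_i'\|=O(M^22^{-\Delta}).
\]
Differentiating $\sum_i\Gamma_i(\mu,\xi(\mu))=0$ and using Lemma~\ref{lem:frame}(c), we obtain
\[
\Big\|\frac{d}{d\tau}\xi(\mu_\tau)\Big\|=O\big(mM^32^{-\dist(\tau,\Sigma)}\big).
\]

Now let $\Delta\ge12$ and $2^{-\Delta/2}\le s\le1$. Integrating the last bound gives
\[
\|\xi(\mu_\tau s^q)-\xi(\mu_\tau)\|=O(mM^32^{-\Delta/2}).
\]
The entries of $V(s)=T(\mu_\tau)^{-1}T(\mu_\tau s^q)$ are linear combinations of $k$ entries of $T$, so they are algebraic of degree $O(1)$. By Lemma~\ref{lem:frame}(a), they satisfy Lemma~\ref{lem:alg}(b) with $p=q$. Let $V_q$ consist of the Laurent terms of $V$ of degrees $0,\dots,q$. Summing the other terms gives $\|V(s)-V_q(s)\|=O(2^{-\Delta/2})$. Since
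\[
\lambda(\mu_\tau s^q)=\lambda^*+T(\mu_\tau)V(s)\xi(\mu_\tau s^q),
\]
Lemma~\ref{lem:frame} shows that $\pi(s)=\lambda^*+T(\mu_\tau)V_q(s)\xi(\mu_\tau)$ has the required property.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:main}}

In both cases we compute a vector $\lambda$ and return $w(\lambda)$ by the formula of~\cite{GZ}.

\medskip\noindent\textbf{Case 1: $\rank A_i\le1$ for all $i$.}
Write $A_i=a_ic_i^\top$ with $\|a_i\|=1$. Then $f_i(\lambda)=\phi_i(a_i^\top\lambda)$, where $\phi_i(t)=h_i(\hat w_i-tc_i)$ is regular by Lemma~\ref{lem:regular} and $\phi_i'$ is $\|A_i\|^2$-Lipschitz. For $\rho>0$, let $\bar\lambda$ minimize
\[
F(\lambda)=D(\lambda)+\frac\rho2\|\lambda\|^2+\frac1{2\rho}\sum_{l=1}^k\min\{\lambda_l,0\}^2
\]
over $\R^k$. The last $k$ terms are regular, with the set $\{0\}$. Since $\sigma\ge0$, we have $\sigma_l\lambda_l+\min\{\lambda_l,0\}^2/(2\rho)\ge-\rho\sigma_l^2/2$. Thus~\eqref{eq:growth} and $F(\bar\lambda)\le F(\lambda^*)$ give
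\[
\|w(\bar\lambda)-w^*\|^2\le\rho(\|\lambda^*\|^2+\|\sigma\|^2).
\]
As $0\in\cP_i$, we have $\|w^*\|\le\|\hat w-A^\top\lambda^*\|$, and so $\|\sigma\|\le2^{O(L)}$. A suitable $\rho=2^{-O(L)}$ therefore gives $\|w(\bar\lambda)-w^*\|\le2^{-L-1}$. Lemma~\ref{lem:ridge}, with parameter $O(L)$, finds $\lambda$ within $2^{-2L-1}$ of $\bar\lambda$ in $O(m\log^kL)$ operations. The map $w(\cdot)$ is $2^L$-Lipschitz, so $\|w(\lambda)-w^*\|\le2^{-L}$.

\medskip\noindent\textbf{Case 2: arbitrary $A$.}
Take $q$, $M_1$ and $\Sigma$ from Lemma~\ref{lem:extra}; the algorithm does not know $\Sigma$. Let $\ell_0=\lceil C\log m\rceil$, where $C$ is a large constant, so that in particular $\ell_0\ge q+12$. We maintain an integer $\tau$, a step length $\ell\in\{\ell_0,2\ell_0,4\ell_0,\dots\}$, the numbers $2^{-\tau}$ and $2^{-\ell}$, and points $\lambda^0,\dots,\lambda^q$ such that
\begin{equation}\label{eq:inv}
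\text{the decrement of $\varphi(\mu_{\tau+l},\cdot)$ at $\lambda^l$ is at most $2^{-2q\ell}$}\qquad(l=0,\dots,q).
\end{equation}

\emph{Start.} At the center $\lambda$ of $\Lambda$ we have $\nabla_\lambda^2\varphi\succeq4^{-L}I$ and $\nabla_\lambda\varphi=(b-\sum_iA_ir_i)/\mu$, where $r_i$ is taken at the inner minimizer. The gap bound of (S2), applied to the inner problem, gives $\frac12\|r_i\|^2\le t_i\le f_i(\lambda)+4\mu$. For $\mu\ge1$ the decrement is thus at most $m2^{O(L)}/\sqrt\mu$. So~\eqref{eq:inv} holds with $\ell=\ell_0$, all points at the center, and a suitable $\tau_0=-O(L+\log m)$. Add $\tau_0$ to $\Sigma$.

\emph{Iteration.} Interpolate the pairs $(2^{-l},\lambda^l)$ by a polynomial map $\tilde\pi$ of degree at most $q$. The trial \emph{succeeds} if, for each $l$, the point $\tilde\pi(2^{-\ell-l})$ is interior to $\Lambda$ and has decrement at most $2^{-q\ell/2}$ for $\mu_{\tau+\ell+l}$.
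\begin{itemize}
\item On success, apply four Newton steps to each of these points, and replace $(\tau,\ell)$ by $(\tau+\ell,2\ell)$. By (S3), the new decrements are at most $(2^{1-q\ell/2})^{16}\le2^{-4q\ell}$, so~\eqref{eq:inv} persists.
\item On failure with $\ell>\ell_0$, keep the old points and halve $\ell$.
\item On failure with $\ell=\ell_0$, increase $\tau$ by $\ell_0$, and restore~\eqref{eq:inv} by (S4) and (S3).
\end{itemize}
Each iteration costs $m^{O(1)}$ operations. We stop when $\mu_\tau\le4^{-L}/(4\vartheta)$. Then Lemma~\ref{lem:frame}(b) and~\eqref{eq:growth} give $\|w(\lambda^0)-w^*\|\le2^{-L}$.

\emph{A trial succeeds if $\dist(\tau,\Sigma)\ge4q\ell$.} In this situation, the polynomial $\pi$ of Lemma~\ref{lem:extra} is within $M_12^{-2q\ell}$ of the path for $2^{-\ell-q}\le s\le1$. By~\eqref{eq:inv}, (S3) and~\eqref{eq:norms},
\[
\|\lambda^l-\pi(2^{-l})\|_{\mu_\tau}\le m^{O(1)}2^{-2q\ell}.
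\]
The interpolation nodes are fixed, so a bound of the same form holds for $\tilde\pi-\pi$ on $[0,1]$. Using~\eqref{eq:norms} once more gives
\[
\|\tilde\pi(2^{-\ell-l})-\lambda(\mu_{\tau+\ell+l})\|_{\mu_{\tau+\ell+l}}\le m^{O(1)}2^{-q\ell}\le\tfrac12\,2^{-q\ell/2},
\]
provided that $C$ is large. By (S1) and (S3), the trial succeeds.

\emph{Number of iterations.} The ratio $R=\dist(\tau,\Sigma)/\ell$ is initially $0$. After a success it is at most $(R+1)/2$. A failure requires $R<4q$, and afterwards the ratio is at most $\max\{2R,R+1\}$. Hence $R\le8q$ throughout, and every increase of $\tau$ is at least $\max\{1,\dist(\tau,\Sigma)/(8q)\}$. Before the last one, $\tau$ stays in an interval of length $O(L+\log m)$. By Lemma~\ref{lem:count}, there are $m^{O(1)}\log L$ increases. The halvings are no more numerous than the successes, which completes the proof. \qed

\subsection*{Proof of Theorem~\ref{thm:lower}}

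For a positive integer $b$, take $u_i=b$ and $\hat w_i=(i,0,b)$. Put $t=b-\lambda$ and $R_i=\sqrt{t^2+2i^2}$. The classical formula for the second-order cone gives
\begin{equation}\label{eq:instance}
P_{C_r}(i,0,t)=\Big(\frac{i(R_i+t)}{2R_i},\ \frac{i^2}{2R_i},\ \frac{(R_i+t)^2}{4R_i}\Big).
\end{equation}
The last coordinate $z_i(t)$ is positive, exceeds $t$, and tends to $0$ as $t\to-\infty$. Hence $\Phi=\sum_iz_i$ equals $b$ at some $t<b$. There each $z_i\le u_i$, so $b-t$ is a multiplier and~\eqref{eq:instance} is $w_i^*$. The first two coordinates show that $\Q(w^*)=\Q(t,R_1,\dots,R_m)$.

\medskip\noindent(a) Regard $t$ as a variable. The polynomials $t^2+2i^2$ are squarefree and pairwise coprime. Thus $\mathbb K=\Q(t,R_1,\dots,R_m)$ is the function field of an absolutely irreducible smooth projective curve, which covers the $t$-line $2^m$ times. The degree $[\mathbb K:\Q(\Phi)]$ is the number of poles of $\Phi$, counted with multiplicity.

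Above each of the two roots of $t^2+2i^2$ lie $2^{m-1}$ points. At each of them $R_i$ is a local parameter, $z_i$ has a simple pole, and the other terms of $\Phi$ are regular. This gives $m2^m$ simple poles, none of them real. Above $t=\infty$ lie $2^m$ real unramified points, indexed by the signs in $R_i\sim\pm t$. Here $z_i\sim t$ for the sign $+$, and $z_i\to0$ for the sign $-$. This gives $2^m-1$ simple poles. There are no others, so $[\mathbb K:\Q(\Phi)]=N_m$.

Choose a rational linear combination $\alpha$ of $t,R_1,\dots,R_m$ that generates $\mathbb K$ over $\Q(\Phi)$, and let $P(\Phi,Y)$ be its minimal polynomial. Then $t$ and the $R_i$ are polynomials in $\alpha$ over $\Q(\Phi)$. For all but finitely many $b$, these identities specialize to $\Phi=b$. They then identify the points of this fiber with the roots of $P(b,Y)$, and real points with real roots. By Hilbert's irreducibility theorem, $P(b,Y)$ is irreducible for arbitrarily large integers $b$. For these, $[\Q(w^*):\Q]=N_m$.

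\medskip\noindent(b) Let $m=2$, so that $N_m=11$. For large $b$, the fiber $\Phi=b$ has exactly one point near each pole. By complex conjugation, this point is real exactly when the pole is. The irreducible polynomial $P(b,Y)$ thus has exactly three real roots. By a theorem of Galois and Kronecker, an irreducible rational polynomial of odd prime degree with a root expressible by radicals has either one real root or only real roots. Hence $w^*$ is not expressible by radicals. For $m>2$, add blocks with $\hat w_i=0$. They satisfy $w_i(\lambda)=0$ for all $\lambda\ge0$.

\medskip\noindent(c) Take an odd prime $p>d_0$ and $m=p(p-1)$. By Fermat's theorem, $p$ divides $N_m$. Fix the instance from (a). The numbers computed in $J$ operations generate a field whose degree is a product of at most $J$ integers, each at most $d_0$. This degree is not divisible by $p$, so the output $w$ differs from $w^*$.

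We use the standard inequalities for the absolute logarithmic Weil height~\cite[Chapter 1]{BG}. One operation on numbers of height at most $\eta$ returns a number of height at most $C(\eta+1)$, where $C$ depends on $d_0$. The inputs have height $O(\log L)$. A nonzero coordinate of $w-w^*$ thus has degree at most $N_md_0^J$ and height at most $C_1^{J+1}\log L$, where $C_1$ is independent of $L$. By Liouville's inequality, its modulus is at least $\exp(-N_md_0^JC_1^{J+1}\log L)$. Since this modulus is at most $2^{-L}$, we get $J=\Omega(\log L)$. \qed

\section{An Application to Cardinality-Constrained Models}\label{sec:app}

Consider the sparse logistic regression model of~\cite{GZ}, with its $\ell_0$ penalty replaced by a bound $r\ge1$ on the number of features. In the scaling used there, the perspective relaxation has the feasible set $\mathcal Q$ with $u_i=\frac12$ and the single constraint $\sum_iz_i\le r/2$.

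The hypothesis on the multiplier is easy to check here, and more generally whenever $b_{\min}=\min_lb_l>0$. Indeed, $D(\lambda)\ge b^\top\lambda$ and $D(0)\le\frac12\|\hat w\|^2$, so a multiplier exists and
\[
\|\lambda^*\|_1\le\|\hat w\|^2/(2b_{\min}).
\]
If exact feasibility is required, it suffices to divide an $\epsilon$-accurate output by $1+\epsilon\|A\|/b_{\min}$. Each projection in a projected-gradient method for this relaxation therefore costs
\[
O\Big(n+m\log\log\frac{4+m+\|\hat w\|}{\epsilon}\Big)
\]
operations, for $r\le m$ and $\epsilon\le1$. A fixed number of further knapsack or group constraints on the indicators keeps the cost linear in $m$, up to powers of the double logarithm. Portfolio models that place budget and return constraints on $x$, in addition to the cardinality constraint on $z$, fall under the second bound of Theorem~\ref{thm:main}.

The double logarithm also yields exact information about $w^*$, although its algebraic degree can be exponential.

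\begin{corollary}
Fix $k$. Suppose that the data are integers of at most $\kappa\ge2$ bits and that a multiplier exists. Then the support of $w^*$ and the constraints of~\eqref{eq:set} that are active at $w^*$ can be determined exactly in $n^{O(1)}\log\kappa$ operations.
\end{corollary}
\begin{proof}
Consider the coordinates of $w^*$, its slacks in~\eqref{eq:set}, and the least squared norm of a multiplier. Each is the unique solution of a first-order formula with $O(1)$ quantifier blocks, $O(n)$ variables, and polynomials of degree $O(1)$ whose integer coefficients have $O(\kappa+\log n)$ bits. By quantifier elimination~\cite[Theorem 14.16]{BPR}, each is a root of a nonzero integer polynomial with coefficients of $\kappa2^{n^{O(1)}}$ bits. By Cauchy's bound, each is zero or has modulus in $[2^{-L_0},2^{L_0}]$, where $L_0=\kappa2^{n^{O(1)}}$. Apply Theorem~\ref{thm:main} with $L$ a large constant multiple of $L_0$, and compare the moduli of the computed coordinates and slacks with $2^{-L_0-1}$.
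\end{proof}

With the same separation bound, a linearly convergent method would give only an exponential operation count.

\section{Conclusions and Future Work}

The closed-form projection onto capped RSOCs does not survive one coupling constraint, but much of its efficiency does. For a single constraint, the cost per cone grows from $O(1)$ to $O(\log\log(1/\epsilon))$, and for $k$ constraints on the indicators it grows to the $k$th power of this quantity. For any fixed number of arbitrary constraints, the optimal dependence on the accuracy is attained at a cost polynomial in $m$.

These bounds count exact real operations. We have not analyzed bit complexity or implemented the algorithms, and the constants, including the exponent of $m$ in the general case, may be large. It remains open whether $O(n+m\log\log(1/\epsilon))$ operations suffice for every fixed $k$ and every $A$.

\begin{thebibliography}{99}\small
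\bibitem{AAG} M.~S. Akt\"urk, A.~Atamt\"urk, and S.~G\"urel. A strong conic quadratic reformulation for machine-job assignment with controllable processing times. \emph{Oper. Res. Lett.} 37, 2009.
\bibitem{Ba} C.~Bajaj. The algebraic degree of geometric optimization problems. \emph{Discrete Comput. Geom.} 3, 1988.
\bibitem{BM} S.~Basu and A.~Mohammad-Nezhad. On the complexity of analyticity in semi-definite optimization. arXiv:2301.06257.
\bibitem{BPR} S.~Basu, R.~Pollack, and M.-F. Roy. \emph{Algorithms in Real Algebraic Geometry}, 2nd ed. Springer, 2006.
\bibitem{BG} E.~Bombieri and W.~Gubler. \emph{Heights in Diophantine Geometry}. Cambridge University Press, 2006.
\bibitem{BV} L.~M. Brice\~no-Arias and C.~Vivar-Vargas. Projection onto cones generated by epigraphs of perspective functions. arXiv:2411.08000.
\bibitem{Ch} B.~Chazelle. Cutting hyperplanes for divide-and-conquer. \emph{Discrete Comput. Geom.} 9, 1993.
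\bibitem{GZ} N.~Goldberg and I.~Zagdoun. Projecting onto a capped rotated second-order cone. arXiv:2307.07290.
\bibitem{GL} O.~G\"unl\"uk and J.~Linderoth. Perspective reformulations of mixed integer nonlinear programs with indicator variables. \emph{Math. Program.} 124, 2010.
\bibitem{Ho} D.~S. Hochbaum. Lower and upper bounds for the allocation problem and other nonlinear optimization problems. \emph{Math. Oper. Res.} 19, 1994.
\bibitem{HNTW} D.~Hou, T.~P.~D. Nguyen, K.-C. Toh, and G.~Wang. Sparsity-cone SDP relaxations and applications to variable fixing for sparse quadratic programs. arXiv:2606.22894.
\bibitem{LSW} Y.~T. Lee, A.~Sidford, and S.~C. Wong. A faster cutting plane method and its implications for combinatorial and convex optimization. arXiv:1508.04874.
\bibitem{LSL} J.~Liu, S.~Shafiee, and A.~Lodi. Scalable first-order method for certifying optimal $k$-sparse GLMs. arXiv:2502.09502.
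\bibitem{MT} N.~Megiddo and A.~Tamir. Linear time algorithms for some separable quadratic programming problems. \emph{Oper. Res. Lett.} 13, 1993.
\bibitem{MST} A.~Mohammad-Nezhad, P.~Sampourmahani, and T.~Terlaky. Ramification of weighted central paths and super-linear interior-point methods for semi-definite optimization. arXiv:2611.07080.
\bibitem{MSW} A.~P. Morgan, A.~J. Sommese, and C.~W. Wampler. A power series method for computing singular solutions to nonlinear analytic systems. \emph{Numer. Math.} 63, 1992.
\bibitem{Ne} Yu.~Nesterov. \emph{Lectures on Convex Optimization}, 2nd ed. Springer, 2018.
\bibitem{OMAC} S.~Oh, Y.~Min, N.~Azizan, and N.~Cho. SOC-Net: second-order-cone-constrained neural networks. arXiv:2611.34136.
\bibitem{Pa} A.~Parusi\'nski. Lipschitz stratification of subanalytic sets. \emph{Ann. Sci. \'Ec. Norm. Sup\'er.} 27, 1994.
\bibitem{Re} J.~Renegar. On the computational complexity of approximating solutions for real algebraic formulae. \emph{SIAM J. Comput.} 21, 1992.
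\bibitem{VY} S.~A. Vavasis and Y.~Ye. A primal-dual interior point method whose running time depends only on the constraint matrix. \emph{Math. Program.} 74, 1996.
\bibitem{Ye} Y.~Ye. Combining binary search and Newton's method to compute real roots for a class of real functions. \emph{J. Complexity} 10, 1994.
\end{thebibliography}

\end{document}
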